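# Causal Direction for Bounded Sets of Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of joint probabilities may decompose into a set of marginals for $X$ and a set of conditionals for $Y$ given $X$, freely combined. De Campos and Moral (1995) use this decomposition to define when $X$ is a cause of $Y$. We determine when it can also hold in the opposite direction. The sets considered are *bounded*: their members are mutually absolutely continuous, and their log-likelihood ratios have a uniformly bounded moment of some order greater than one. We prove, on an arbitrary measurable space, that any two decompositions of a bounded set commute, and we give a normal form for the sets admitting both. For variables with positive joint densities, it follows that the direction cannot be reversed if changing the distribution of the cause changes that of the effect. No genericity, faithfulness or functional form is assumed. For several such variables, we characterize the possible families of decompositions and give a necessary and sufficient local condition for a bounded set to determine its network. The results apply to compact convex sets of positive probabilities on finite spaces. Finally, for two variables with densities bounded above and below, we prove a stability bound that does not depend on the number of values.

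## 1 INTRODUCTION

Sets of probabilities describe imprecise knowledge about a population (Walley 1991). They also describe a system whose distribution changes from one environment to another. In both cases the set has structure that its individual members lack. One probability can always be written as $p(x)p(y|x)$ and as $p(y)p(x|y)$, and this symmetry limits what can be learnt about a causal network (Verma and Pearl 1990). For a set, it is a real restriction to ask that every marginal can be combined with every conditional.

De Campos and Moral (1995) call $X$ a cause of $Y$ under a convex set $H$ when $H=H^X\otimes H^{Y|X}$. They do not claim that this characterizes causation, and they end by singling out the connection between such decompositions and causal relationships as a subject for further study. Two questions are basic:

- Direction.- When can each of two variables be a cause of the other?
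- Structure.- When does a set built from a network determine that network?

The difficulty is that the members of the set carry no labels. A change in a single factor of one decomposition can be read as a simultaneous change in both factors of the other. For the set of all positive tables, and for the set of all nondegenerate bivariate Gaussians, both readings are valid.

The decomposition property has appeared under several names. It is a *cut* in statistics (Barndorff-Nielsen 1978), and it underlies weak exogeneity (Engle et al. 1983), meta Markov models (Dawid and Lauritzen 1993) and rectangular sets of priors (Epstein and Schneider 2003). Its asymmetry is also used in causal discovery. Hoover (1990) and Tian and Pearl (2001) infer directions from changes that are local to one mechanism. Huang et al. (2020) use independently changing mechanisms, assuming faithfulness to an augmented graph. Guo et al. (2023) show that different graphs entail different independences when the mechanisms are drawn independently, and Reizinger et al. (2025) allow just one of two mechanisms to vary. Reading the graph from a particular process then requires that the independences of the wrong graph fail. They need not fail, since a Dirichlet law has independent mechanisms in both directions (Geiger and Heckerman 1997). Montagna and Locatello (2026) need only two auxiliary environments, but work with generic bijective structural models under faithfulness and variability conditions.

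We show that for bounded sets the asymmetry can be proved, and that its exceptions can be listed exactly. The main result is that two cuts of a bounded set commute: replacing the marginal on one affects the marginal on the other only through the information they share. To our knowledge this is new even for finite variables. Section 2 gives the definitions and connects cuts with convex sets. Section 3 proves the main result and answers the first question. Section 4 answers the second. Both answers concern bounded sets of positive densities that are known in full. Section 5 allows approximate knowledge, for two variables with uniformly bounded densities.

## 2 CALCULUS WITH SETS OF PROBABILITIES

Let $(\Omega,\mathcal A,\nu)$ be a probability space. Functions are identified up to null sets, and every sub-$\sigma$-algebra is taken to contain the null sets. A *density* is a function $p>0$ with $\int p\,d\nu=1$, and a *model* is a nonempty set of densities. For $f$ nonnegative or integrable, put $f_{\mathcal F}=E_\nu[f|\mathcal F]$. Thus $p_{\mathcal F}$ is the marginal of $p$ and $p/p_{\mathcal F}$ is its conditional. We have $E_p[f|\mathcal F]=(pf)_{\mathcal F}/p_{\mathcal F}$.

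The density with the marginal of $p$ and the conditional of $q$ is

$$p\triangleright_{\mathcal F}q=p_{\mathcal F}\,q/q_{\mathcal F}.$$

This is Jeffrey's rule, written as the composition operator of Jiroušek (1997).

**Definition 1** *$\mathcal F$ is a cut of the model $M$ if $p\triangleright_{\mathcal F}q\in M$ for all $p,q\in M$.*

Equivalently, $M$ consists of all products of one of its marginals and one of its conditionals. A variable is a cut if the $\sigma$-algebra it generates is a cut.

**Definition 2** *A model $M$ is bounded if there are $\alpha>1$ and $B<\infty$ such that*

$$\int q\,|\log(p/q)|^\alpha\,d\nu\le B\qquad\text{for all }p,q\in M.$$

On a finite space, this says that the probabilities stay away from zero. It also holds for any model with uniformly bounded likelihood ratios, and for any family of Gaussians whose means and positive definite covariances range over a compact set. Neither definition changes if $\nu$ is replaced by an equivalent measure. On finite spaces we use ordinary probability tables.

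We now connect these notions with convex sets. A *positive credal set* is a nonempty compact convex set of strictly positive probabilities on a finite space. Write $\mathrm{CH}$ for closed convex hull and $\mathrm{Ext}$ for the set of extreme points, and put

$$H_1\otimes H_2=\mathrm{CH}\{h_1h_2:h_1\in H_1,\ h_2\in H_2\}.$$

For a positive credal set $H$ on $(X,Y)$, let $H^X$ be its set of marginals on $X$, and let $H^{Y|X}=\mathrm{CH}\{p/p_X:p\in\mathrm{Ext}(H)\}$.

**Definition 3 (de Campos and Moral)** *$X$ is a cause of $Y$ under $H$ if $H=H^X\otimes H^{Y|X}$. The variables are type-3 independent if $H=H^X\otimes H^Y$.*

Because of the convex hull, a cause need not be a cut of $H$ itself. The next lemma shows that it is a cut of the extreme points.

**Lemma 1** *For finite variables $X_1,\dots,X_n$, let $H_i$ be a nonempty compact convex set of positive conditional tables for $X_i$ given some of $X_1,\dots,X_{i-1}$. Then*

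$$\mathrm{Ext}(H_1\otimes\dots\otimes H_n)=\{k_1\cdots k_n:k_i\in\mathrm{Ext}(H_i)\}.$$

**Proof.** The set of all products is compact, so its convex hull is closed. By multilinearity and Minkowski's theorem, this hull is generated by products of extreme points. Every extreme point is therefore such a product.

Conversely, suppose that the $k_i$ are extreme and that $k_1\cdots k_n=\sum_m\lambda_m k_1^m\cdots k_n^m$ is a convex combination with positive weights. Assume inductively that $k_l^m=k_l$ for all $m$ and all $l<i$. Summing out the variables after $X_i$ and dividing by $k_1\cdots k_{i-1}$ gives $k_i=\sum_m\lambda_mk_i^m$. Hence $k_i^m=k_i$ for all $m$, and the combination is trivial. ∎

**Proposition 1** *For a positive credal set $H$ on $(X,Y)$, the following are equivalent:*

1. *$X$ is a cause of $Y$ under $H$.*
2. *$X$ is a cut of $\mathrm{Ext}(H)$.*
3. *$H=\mathrm{CH}(M)$ for some model $M$ of which $X$ is a cut.*

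**Proof.** Each of 1 and 2 immediately implies 3. Assume 3, and let $H_1$ and $H_2$ be the closed convex hulls of the marginals and of the conditionals of $M$. Their entries are bounded away from zero, and $H=H_1\otimes H_2$. Lemma 1 gives 2. It also shows that $H_1=H^X$ and $H_2=H^{Y|X}$, which gives 1. ∎

## 3 CAUSAL DIRECTION

**Theorem 1 (Commutation)** *Let $\mathcal F$ and $\mathcal G$ be cuts of a bounded model $M$, and let $\mathcal W=\mathcal F\cap\mathcal G$. Then, for all $p,q\in M$,*

$$(p\triangleright_{\mathcal F}q)_{\mathcal G}=q_{\mathcal G}\,p_{\mathcal W}/q_{\mathcal W}.\tag{1}$$

*Consequently $\mathcal W$ is a cut, and*

$$(p\triangleright_{\mathcal F}q)\triangleright_{\mathcal G}q=(p\triangleright_{\mathcal G}q)\triangleright_{\mathcal F}q=p\triangleright_{\mathcal W}q.\tag{2}$$

The statement was suggested by a linear analogue, the commutation of $L$-projections in a Banach space (Cunningham 1960). Here the conditional expectations change with the member of $M$. We shall prove (1) at one extremal member and then transport it. The uniqueness argument in Step 1 is the usual one for information projections (Csiszár 1975). We also use the following result.

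**Farthest point theorem (Edelstein 1966).** *If $Q$ is a nonempty closed bounded subset of a uniformly convex Banach space, there is a dense set of points $z$ for which $\sup_{u\in Q}\|u-z\|$ is attained.*

By strict convexity, a point attaining this supremum is not the midpoint of two distinct points of $Q$.

**Proof of Theorem 1.** Fix $q\in M$ and take it as the reference measure, so that $q=1$.

We may assume that $M$ is closed in $L^1(\nu)$. Indeed, Fatou's lemma applied to $\int|\log p|^\alpha d\nu\le B$ shows that limits of members of $M$ are positive. A second application preserves the bound in Definition 2. If $p_n\to p$ and $p_n'\to p'$ in $L^1$, their marginals converge in $L^1$. Their compositions then converge in probability, and hence in $L^1$ by Scheffé's lemma. So the closure is a bounded model with the same two cuts.

Boundedness has two further consequences. First, $\int p|\log p|^\alpha d\nu\le B$, so $M$ is uniformly integrable. Second, for each $h\in M$ the functions

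$$\log p=\log(p/h)-\log(1/h),\qquad p\in M,$$

are bounded in $L^\alpha(h\,d\nu)$. By Vitali's theorem, convergence $p_n\to p$ in $M$ implies $\log p_n\to\log p$ in $L^1(h\,d\nu)$.

*Step 1: a class whose members are determined by their marginals.* Let $C$ be the set of $p\in M$ such that

$$\int(h-h')\log p\,d\nu=0$$

whenever $h,h'\in M$ satisfy $h_{\mathcal F}=h'_{\mathcal F}$ and $h_{\mathcal G}=h'_{\mathcal G}$. The set $C$ contains $1$ and is closed.

Suppose that $p\in C$, $p'\in M$, and $p'/p$ is $\mathcal F$-measurable or $\mathcal G$-measurable. Then $\log(p'/p)$ has the same integral under $h$ and $h'$, so $p'\in C$. In particular, replacing either marginal of a member of $C$ by that of a member of $M$ keeps us in $C$.

If $p,p'\in C$ have the same two marginals, taking $h=p$ and $h'=p'$ gives

$$\int(p-p')(\log p-\log p')\,d\nu=0.$$

The integrand is positive wherever $p\ne p'$, so $p=p'$.

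*Step 2: an extremal member.* Put

$$L(p)=\log p-(\log p)_{\mathcal G}.$$

Replacing the $\mathcal G$-marginal of $p$ does not change $L(p)$. The set $L(C)$ is bounded in $L^\alpha(\nu)$, and we claim that it is closed.

Suppose that $L(p_n)\to u$ with $p_n\in C$. Replacing $p_n$ by $1\triangleright_{\mathcal G}p_n$, we may assume $(p_n)_{\mathcal G}=1$. Write $\log(p_n/p_m)=d+c$, where $d=L(p_n)-L(p_m)$ and $c$ is $\mathcal G$-measurable. Then

$$(p_m-p_n)^+\le p_m\min(1,|d|)\quad\text{on }\{c\ge0\},$$

$$(p_n-p_m)^+\le p_n\min(1,|d|)\quad\text{on }\{c<0\}.$$

The integral of $p_n-p_m$ over each of these two sets is zero. Hence

$$\|p_n-p_m\|_1\le2\int(p_n+p_m)\min(1,|d|)\,d\nu,$$

which tends to zero by uniform integrability. Thus $p_n$ converges to some $p\in C$. Since $\log p_n\to\log p$ in $L^1$, we have $u=L(p)$, as claimed.

The space $L^\alpha$ is uniformly convex. By the farthest point theorem, there is $p^*\in C$ such that $L(p^*)$ is not the midpoint of two distinct points of $L(C)$.

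*Step 3: commutation at the extremal member.* Call $p\in M$ *$\mathcal G$-inert* if

$$(b\triangleright_{\mathcal G}p)_{\mathcal F}=p_{\mathcal F}\,b_{\mathcal W}/p_{\mathcal W}\qquad\text{for every }b\in M.$$

Define *$\mathcal F$-inert* by exchanging $\mathcal F$ and $\mathcal G$. We show that $p^*$ is $\mathcal G$-inert.

Given $b\in M$, put $r=b_{\mathcal G}/p^*_{\mathcal G}$ and $s=E_{p^*}[r|\mathcal F]$. The three densities

$$p^*r=b\triangleright_{\mathcal G}p^*,\qquad p^*s=(p^*r)\triangleright_{\mathcal F}p^*,\qquad p^*r/s=p^*\triangleright_{\mathcal F}(p^*r)$$

belong to $C$. Since $r$ is $\mathcal G$-measurable,

$$L(p^*s)+L(p^*r/s)=2L(p^*).$$

Step 2 forces $L(p^*s)=L(p^*)$, so $s$ is $\mathcal G$-measurable. It is also $\mathcal F$-measurable. Therefore $s=E_{p^*}[r|\mathcal W]=b_{\mathcal W}/p^*_{\mathcal W}$, which is the required identity.

*Step 4: the two forms of inertness are equivalent.* Let $p$ be $\mathcal G$-inert and let $a\in M$. Put

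$$s=a_{\mathcal F}/p_{\mathcal F},\qquad t=E_p[s|\mathcal G],\qquad w=a_{\mathcal W}/p_{\mathcal W}.$$

Then $E_p[s|\mathcal W]=E_p[t|\mathcal W]=w$. Applying $\mathcal G$-inertness to $b=a\triangleright_{\mathcal F}p=ps$ gives $E_p[t|\mathcal F]=w$. All these functions are nonnegative, so

$$E_p[t^2|\mathcal W]=E_p[ts|\mathcal W]=E_p[ws|\mathcal W]=w^2.$$

Thus $t/w$ has mean one and second moment one under $p$, and $t=w$. This says that $p$ is $\mathcal F$-inert. The converse is symmetric, and from now on we just say *inert*.

Inertness survives the replacement of a marginal. Let $p$ be inert and let $p'=h\triangleright_{\mathcal G}p$ with $h\in M$. Then $b\triangleright_{\mathcal G}p'=b\triangleright_{\mathcal G}p$ for every $b$, and inertness of $p$ gives $p'_{\mathcal F}/p'_{\mathcal W}=p_{\mathcal F}/p_{\mathcal W}$. Hence $p'$ is inert. The same argument applies to $\mathcal F$.

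*Step 5: return to $q$.* The densities

$$p'=1\triangleright_{\mathcal G}p^*,\qquad p''=1\triangleright_{\mathcal F}p'$$

are inert and belong to $C$. We have $p''_{\mathcal F}=1$ and, by inertness of $p'$, also $p''_{\mathcal G}=p'_{\mathcal G}/p'_{\mathcal W}=1$. Step 1 gives $p''=1=q$. So $q$ is inert, which proves (1).

Substituting (1), and its counterpart with $\mathcal F$ and $\mathcal G$ exchanged, gives (2). Equation (2) shows that $\mathcal W$ is a cut of the original model. ∎

We can now describe every bounded model with two given cuts.

**Theorem 2 (Normal form)** *Let $M$ be bounded and let $\mathcal W=\mathcal F\cap\mathcal G$. Both $\mathcal F$ and $\mathcal G$ are cuts of $M$ if and only if*

$$M=\{\theta\,w\,s\,r:\ \theta\in\Theta,\ w\in A_{\mathcal W},\ s\in A_{\mathcal F},\ r\in A_{\mathcal G}\},\tag{3}$$

*where:*

1. *$\Theta$ is a model whose members all have the same $\mathcal F$-marginal and the same $\mathcal G$-marginal.*
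2. *$A_{\mathcal W},A_{\mathcal F},A_{\mathcal G}$ are sets of positive functions, measurable for the indicated $\sigma$-algebras.*
3. *$E_\theta[w]=1$, $E_\theta[s|\mathcal G]=1$ and $E_\theta[r|\mathcal F]=1$ for all choices of $\theta,w,s,r$.*

**Proof.** Under (3), the $\mathcal F$-marginal of $\theta wsr$ is $\theta_{\mathcal F}ws$. Hence

$$(\theta wsr)\triangleright_{\mathcal F}(\theta'w's'r')=\theta'wsr'\in M.$$

So $\mathcal F$ is a cut, and by symmetry so is $\mathcal G$.

Conversely, fix $q\in M$, and let $\Theta$ consist of the members of $M$ having the same two marginals as $q$. Let $A_{\mathcal W},A_{\mathcal F},A_{\mathcal G}$ be the ranges, over $p\in M$, of

$$w(p)=\frac{p_{\mathcal W}}{q_{\mathcal W}},\qquad s(p)=\frac{p_{\mathcal F}}{q_{\mathcal F}\,w(p)},\qquad r(p)=\frac{p_{\mathcal G}}{q_{\mathcal G}\,w(p)}.$$

Clearly $E_\theta[w(p)]=1$. The other two identities in condition 3 follow from Theorem 1 applied to $p\triangleright_{\mathcal F}\theta$ and $p\triangleright_{\mathcal G}\theta$.

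Take $w=w(p^1)$, $s=s(p^2)$ and $r=r(p^3)$. Since $\mathcal W$ is a cut, $M$ contains $a=p^1\triangleright_{\mathcal W}p^2$ and $b=p^1\triangleright_{\mathcal W}p^3$. These satisfy $a_{\mathcal F}=q_{\mathcal F}ws$ and $b_{\mathcal G}=q_{\mathcal G}wr$. For $\theta\in\Theta$ it follows that

$$\theta wsr=b\triangleright_{\mathcal G}(a\triangleright_{\mathcal F}\theta)\in M.$$

Finally, let $p\in M$. By (1), the density $p'=q\triangleright_{\mathcal F}p=p/(w(p)s(p))$ has $\mathcal G$-marginal $q_{\mathcal G}r(p)$. By Theorem 1 again, $\theta=q\triangleright_{\mathcal G}p'=p'/r(p)$ belongs to $\Theta$. Thus $p=\theta\,w(p)s(p)r(p)$. ∎

Now let $\Omega=U\times V$ carry a product reference measure, with coordinates $X$ and $Y$. Their $\sigma$-algebras have trivial intersection, so the factor $w$ disappears from (3). Say that *$X$ has an effect on $Y$* in $M$ if

$$(p\triangleright_Xq)_Y\ne q_Y\qquad\text{for some }p,q\in M.$$

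In words, some admissible conditional sends two admissible distributions of $X$ to different distributions of $Y$. Equation (1) gives the following.

**Corollary 1** *Let $M$ be a bounded model of positive densities with respect to a product measure. If $X$ is a cut and has an effect on $Y$, then $Y$ is not a cut.*

For convex sets we obtain a complete answer to the first question.

**Corollary 2** *Let $H$ be a positive credal set on $(X,Y)$.*

1. *Each variable is a cause of the other if and only if $H=\mathrm{CH}\{\theta(u,v)s(u)r(v)\}$, with $\theta,s,r$ ranging over sets as in Theorem 2.*
2. *If $H^X$ has nonempty interior in the simplex, each variable is a cause of the other if and only if they are type-3 independent.*

**Proof.** Part 1 follows from Proposition 1 and Theorem 2. For part 2, suppose that each variable is a cause of the other. The marginals $\theta_Xs$ generate $H^X$, so the functions $s$ span all functions on $U$. By linearity, $E_\theta[f(X)|Y]=E_\theta[f(X)]$ for every $f$. Thus $\theta=\theta_X\theta_Y$, and $H=H^X\otimes H^Y$. The converse follows from Proposition 1. ∎

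The exceptional sets can have both dependence and imprecise marginals.

**Example.-** Let $U=V=\{-1,0,1\}$, and let $H$ be generated by

$$\tfrac19\bigl(1+\tfrac12uv\bigr)\bigl(1+\lambda(3u^2-2)\bigr)\bigl(1+\mu(3v^2-2)\bigr),\qquad\lambda,\mu\in\{0,\tfrac14\}.$$

Take $\theta=(1+uv/2)/9$. Since $\sum_u(1+uv/2)(3u^2-2)=0$, the conditions of Theorem 2 hold, and each variable is a cause of the other. Both marginals vary, but neither variation reaches the other variable. ∎

Boundedness cannot be omitted.

**Example.-** Fix $0<\rho<1$ and consider

$$X\sim N(m,1),\qquad Y|X\sim N(c+\rho X,\,1-\rho^2),\qquad m\in I,\ c\in J.$$

If $I=J=\mathbb R$, this is the family of all translates of one Gaussian. Both variables are cuts, although $X$ has an effect on $Y$. If $I$ and $J$ are any nonempty bounded sets and $I$ has at least two points, Corollary 1 shows that only $X$ is a cut. ∎

Corollary 1 also applies to random mechanisms. Suppose that a random finite table has entries bounded away from zero, and that its $X$-marginal is independent of its conditional given $X$. The support of a product law is the product of the supports, so $X$ is a cut of the support. If $X$ has an effect on $Y$ there, the reverse independence is impossible. Dirichlet laws escape this conclusion because their support reaches the boundary of the simplex.

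## 4 CAUSAL NETWORKS

Let $N=\{1,\dots,n\}$, and let $\nu=\nu_1\times\dots\times\nu_n$ be a product measure with coordinates $X_1,\dots,X_n$. Call $S\subseteq N$ a cut if $X_S$ is a cut. By Fubini's theorem,

$$\sigma(X_S)\cap\sigma(X_T)=\sigma(X_{S\cap T})\tag{4}$$

up to null sets. For a positive credal set, Proposition 1 says that $S$ is a cut of the extreme points exactly when $X_S$ is a cause of the remaining variables. The next theorem gives all the rules that this relation obeys.

**Theorem 3** *A family $\mathcal C$ of subsets of $N$ is the family of cuts of some bounded model on a product space if and only if it contains $\emptyset$ and $N$ and is closed under intersection. Every such family is realized by the extreme points of a positive credal polytope.*

**Proof.** Necessity follows from Theorem 1 and (4).

For sufficiency, let $\overline T$ be the least member of $\mathcal C$ containing $T$. Consider all pairs $(T,j)$ with $j\in\overline T\setminus T$. In each of them $T\ne\emptyset$. A set $S$ belongs to $\mathcal C$ exactly when every pair satisfies the implication

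$$T\subseteq S\ \Longrightarrow\ j\in S.\tag{5}$$

For one pair, give $\{-1,1\}^N$ the uniform measure and consider the model $\{1,h\}$, where

$$h=1+\tfrac13(1+x_j)\prod_{i\in T}x_i.$$

If $T\not\subseteq S$, then $h_S=1$. If $T\cup\{j\}\subseteq S$, then $h_S=h$. In both cases $S$ is a cut. In the remaining case, $h\triangleright_S1=1+\frac13\prod_{i\in T}x_i$ is outside the model. So the cuts are exactly the sets satisfying (5).

Take one independent block for each pair, and let $X_i$ collect the $i$-th coordinates of all blocks. Let $M$ consist of all products of the block densities, an empty product being a singleton. Composition acts block by block, so the cuts of $M$ are exactly $\mathcal C$. By Lemma 1, every member of $M$ is extreme in $\mathrm{CH}(M)$. ∎

**Definition 4** *A directed acyclic graph $D$ represents $M$ if*

$$M=\{k_1\cdots k_n:k_i\in K_i\},$$

*where $K_i$ is a set of positive conditional densities for $X_i$ given its parents. The graph is reduced if, for each arc $i\to j$, some member of $K_j$ depends on $x_i$. An order of $N$ is causal if all its initial segments are cuts.*

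Every topological order of a representing graph is causal. Conversely, take a causal order with initial segments $S_1,\dots,S_n$. For $p^1,\dots,p^n\in M$, the density

$$\bigl(\cdots(p^1\triangleright_{S_1}p^2)\triangleright_{S_2}\cdots\bigr)\triangleright_{S_{n-1}}p^n$$

belongs to $M$ and takes its $m$-th conditional from $p^m$. So the complete graph of this order represents $M$. By (4), there is a least set of predecessors on which the conditionals of a given variable depend. Each causal order therefore determines one reduced graph, together with its sets $K_i$, and every reduced representation arises in this way.

A network can be reoriented one arc at a time, as in Shachter (1986) and Chickering (1995). For sets, the local operation is the following.

**Definition 5** *An arc $i\to j$ is direct if there is no other directed path from $i$ to $j$. For such an arc, put $P=\{k_ik_j:k_i\in K_i,\ k_j\in K_j\}$ and $\bar k=\int k\,d\nu_i$ for $k\in P$. The arc is:*

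- *reversible if $\bar k\,k'/\overline{k'}\in P$ for all $k,k'\in P$;*
- *active if $\overline{k_ik_j}\ne\overline{k_i'k_j}$ for some $k_i,k_i'\in K_i$ and $k_j\in K_j$.*

Both conditions involve only the two local sets. An arc is active when changing the mechanism of its tail can change the distribution of its head, with their other parents held fixed.

**Theorem 4** *Let $M$ be a bounded model on a product space, represented by a reduced graph $D$.*

1. *Any two causal orders are connected by exchanges of adjacent variables, with every intermediate order causal.*
2. *Every nonempty cut $S$ contains a $j$ such that $S\setminus\{j\}$ is a cut.*
3. *$D$ is the only reduced graph representing $M$ if and only if none of its direct arcs is reversible.*
4. *An active direct arc is not reversible.*

*In particular, if all direct arcs are active, $M$ determines $D$ and all the sets $K_i$.*

**Proof.** For part 1, let the two orders have initial segments $S_m$ and $T_m$. Suppose that they agree after position $l$, and let $j$ occupy position $l$ in the second order. In the first order, move $j$ to position $l$ one place at a time. Each new initial segment has the form

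$$S_m\setminus\{j\}=S_m\cap T_{l-1},\qquad m\le l,$$

and is a cut by Theorem 3. Downward induction on $l$ proves part 1.

For part 2, let $j$ be the last element of $S$ in a causal order, and let $m$ be its position. Then $S\setminus\{j\}=S\cap S_{m-1}$ is a cut.

For part 3, consider consecutive variables $i,j$ in a topological order of $D$, and let $S$ be the set of variables before them. Exchanging $i$ and $j$ gives a causal order exactly when $S\cup\{j\}$ is a cut. If there is no arc $i\to j$, the new order is again topological.

If there is such an arc, it is direct. Write a member of $M$ as $gkh$, where $g$ is the product of the factors in $S$, $k\in P$, and $h$ is the product of the later factors. These are the marginal of $X_S$ and two successive conditionals, so they are uniquely determined. We have

$$(gkh)\triangleright_{S\cup\{j\}}(g'k'h')=g\cdot\bigl(\bar k\,k'/\overline{k'}\bigr)\cdot h'.$$

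Thus $S\cup\{j\}$ is a cut exactly when the arc is reversible.

If no direct arc is reversible, part 1 now shows that every causal order is topological for $D$. All these orders determine the same graph $D$ and the same local sets. Conversely, suppose that a direct arc $i\to j$ is reversible. Contracting it creates no cycle, so some topological order places $j$ immediately after $i$. Their exchange gives a causal order whose reduced graph does not contain $i\to j$. This proves part 3.

For part 4, use this same order and suppose that the arc is reversible. Then $S\cup\{i\}$ and $S\cup\{j\}$ are cuts with intersection $S$. Take $p=gk_i'k_jh$ and $q=gk_ik_jh$. We have $p\triangleright_{S\cup\{i\}}q=p$ and $p_S=q_S$. Equation (1) gives $p_{S\cup\{j\}}=q_{S\cup\{j\}}$, that is, $\overline{k_i'k_j}=\overline{k_ik_j}$. So the arc is not active. ∎

The proof also shows that a direct arc is reversible exactly when $M$ has the normal form (3) for $S\cup\{i\}$ and $S\cup\{j\}$.

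Part 2 gives a greedy algorithm. Starting from $N$, remove any variable whose removal leaves a cut. If a causal order exists, this procedure finds one, last variable first, in at most $n(n+1)/2$ tests. For a finite model, each test is a count: $S$ is a cut exactly when $|M|$ equals the number of distinct marginals on $S$ times the number of distinct conditionals given $S$.

Cancellation between different paths does not obstruct identification.

**Example.-** With independent standard Gaussian errors, let

$$X_1=m_1+\xi_1,\qquad X_2=m_2+X_1+\xi_2,\qquad X_3=X_2-X_1+\xi_3,$$

where $m_1,m_2\in\{0,1\}$. In all four distributions $X_1$ and $X_3$ are independent, and changing $m_1$ never changes the distribution of $X_3$. Nevertheless, the direct arcs $1\to2$ and $2\to3$ are active. The four unlabelled distributions therefore determine the whole graph, including the arc $1\to3$. ∎

For credal networks (Cozman 2000) the conclusion takes the following form.

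**Corollary 3** *Let $H=H_1\otimes\dots\otimes H_n$, where the $H_i$ are compact convex sets of positive conditional tables on a reduced graph with finite variables. If all direct arcs are active, $H$ determines the graph and the local sets among all such reduced networks. The hypotheses on the graph and its arcs hold whenever every variable has at least two values and each $H_i$ has nonempty interior in its space of conditional tables.*

**Proof.** By Lemma 1, the graph represents $\mathrm{Ext}(H)$ with $K_i=\mathrm{Ext}(H_i)$, and the same is true for any competing network. Dependence on a parent and activity pass from the $H_i$ to their extreme points by linearity. Theorem 4 gives the first assertion.

For the second, consider an arc $i\to j$. Since $H_j$ has interior, it contains a table $k_j$ that differs at two values $a,a'$ of $x_i$. Since $H_i$ has interior, it contains two tables whose difference, at every parent configuration, is the same nonzero multiple of $\mathbf 1_a-\mathbf 1_{a'}$. So the graph is reduced and every direct arc is active. ∎

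## 5 THE APPROXIMATION PROBLEM

A set estimated from data will not have exact cuts. We show that an effect still keeps the wrong decomposition at a definite distance.

Let $\nu$ be a product measure on $U\times V$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. Define the *defect* of $X$ and the *size of the effect* by

$$\delta_X(M)=\sup_{p,q\in M}\ \inf_{h\in M}\|p\triangleright_Xq-h\|,\qquad e(M)=\sup_{p,q\in M}\|(p\triangleright_Xq)_Y-q_Y\|.$$

Define $\delta_Y(M)$ symmetrically.

**Theorem 5** *If all densities in $M$ take values in $[1/\kappa,\kappa]$, then*

$$e(M)\le c(\kappa)\,\max\{\delta_X(M),\delta_Y(M)\}^{1/3},$$

*where $c(\kappa)$ depends only on $\kappa$.*

**Proof.** Constants in $O(\cdot)$ depend only on $\kappa$, and all distances are in $L^2(\nu)$. Since $e(M)=O(1)$, we may assume that both defects are less than one. Choose $\eta\le1$ with $\eta^3$ greater than both. It suffices to prove $e(M)=O(\eta)$.

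The densities and ratios below arise from members of $M$ by a fixed number of products, quotients and conditional expectations. They therefore lie between two positive constants depending only on $\kappa$. On such functions these operations and the logarithm are Lipschitz, and so is the inverse of the logarithm. In particular, any fixed number of compositions of members of $M$ gives a density within $O(\eta^3)$ of $M$.

Consider the orthogonal projections

$$\Pi f=f_X-\int f\,d\nu,\qquad\Pi'f=f-f_X-f_Y+\int f\,d\nu.$$

The first annihilates functions of $Y$. The second annihilates functions of either variable alone. Fix $q\in M$ and put

$$\Psi(h)=\|\Pi\log h\|^2-\eta^{-1}\|\Pi'\log(h/q)\|.$$

This functional is $O(\eta^{-1})$-Lipschitz. Choose $p\in M$ with $\Psi(p)\ge\sup_M\Psi-\eta^3$. Since $\Psi(q)\ge0$,

$$\|\Pi'\log(p/q)\|=O(\eta).\tag{6}$$

For $a,b\in M$, write

$$s_a=a_X/p_X,\qquad r_b=b_Y/p_Y,\qquad\rho_b=E_p[r_b|X],\qquad\tau_a=E_p[s_a|Y].$$

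As in Step 3 of Theorem 1, $p\rho_b$ and $pr_b/\rho_b$ are compositions of members of $M$. The value of $\Psi$ at each is therefore at most $\Psi(p)+O(\eta^2)$. By the parallelogram identity, the average of these two values is $\Psi(p)+\|\Pi\log\rho_b\|^2$. Hence $\rho_b$ is within $O(\eta)$ of a constant. Since $E_p[\rho_b]=1$,

$$\|\rho_b-1\|=O(\eta).\tag{7}$$

Next consider

$$h_{ab}=a\triangleright_X(b\triangleright_Yp)=p\,s_ar_b/\rho_b.$$

It is within $O(\eta^3)$ of $M$. By (7), its $Y$-marginal is within $O(\eta)$ of $b_Y\tau_a$. So for every $b\in M$ there is $b'\in M$ with

$$\|\log b'_Y-\log b_Y-\log\tau_a\|=O(\eta).$$

Take the inner product with $\log\tau_a$, and choose $b$ so that $\langle\log b_Y,\log\tau_a\rangle$ approaches its supremum over $M$. This gives $\|\log\tau_a\|^2=O(\eta)\|\log\tau_a\|$. Thus $\|\tau_a-1\|=O(\eta)$, and

$$\|(h_{ab})_Y-b_Y\|=O(\eta)\qquad\text{for all }a,b\in M.\tag{8}$$

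Put $g=h_{qq}-q$ and $f=\log(h_{qq}/q)$. We have $g_X=0$, so $g=\Pi'g+g_Y$. Also $\Pi'f=\Pi'\log(p/q)$ and $\|f\|=O(\|g\|)$. By (6) and (8),

$$\langle g,f\rangle=\langle g,\Pi'f\rangle+\langle g_Y,f\rangle=O(\eta)\|g\|.$$

The upper bounds on the two densities give $\|g\|^2=O(\langle g,f\rangle)$. Hence $\|h_{qq}-q\|=O(\eta)$.

For every $a\in M$, it follows that $a\triangleright_Xq$ is within $O(\eta)$ of $a\triangleright_Xh_{qq}=h_{aq}$. By (8), its $Y$-marginal is within $O(\eta)$ of $q_Y$. Since $q$ was arbitrary, $e(M)=O(\eta)$. ∎

Suppose that $X$ is a cut of such a model and that $e(M)>0$. Then $\delta_X(M)=0$, while $\delta_Y(M)\ge(e(M)/c(\kappa))^3$. Let $\widehat M$ be an estimate with the same density bounds, at Hausdorff distance at most $\gamma$ from $M$. Composition is Lipschitz, so each defect changes by $O(\gamma)$. Choosing the variable with the smaller estimated defect therefore recovers the direction whenever $\gamma<c'(\kappa)e(M)^3$, for a positive constant $c'(\kappa)$. This threshold does not depend on the number of values of the variables or on the number of members of $M$.

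## 6 CONCLUSIONS

For bounded sets of positive densities, the decomposition proposed by de Campos and Moral does distinguish cause from effect. Two cuts always commute, and the sets that admit both directions are exactly those of Theorem 2. With several variables, the cuts are closed under intersection, and uniqueness of the reduced network can be decided on its direct arcs. These conclusions use only that the mechanisms can be combined freely and that the resulting set is bounded.

Some cases remain open. We have not classified unbounded models, where the Gaussian example shows that other exceptions occur, or sets whose members have different supports. Theorem 5 concerns two variables and an approximation to the generating model, rather than to its convex hull. We do not know whether its exponent $1/3$ is optimal.
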